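# Concept Circumscription with Constraint Networks over Allen's Relations and RCC8: Tower-Complete for SROI and SROQ, Undecidable for ALCIF

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint networks let a description logic describe time and space, and circumscription gives it defaults and closed-world reasoning. The two have been combined by *grounding*, which confines the minimized predicates to named individuals. We determine when grounding can be dropped. Throughout, concrete roles are functional, and constraints are in path normal form over simple roles. Concept names may be fixed or minimized with priorities, while roles vary. Over the point algebra, Allen's interval algebra and RCC8, circumscribed reasoning is Tower-complete for every logic from ALC up to SROI or SROQ. It is undecidable for every logic from ALCIF up to SROIQ.

These logics lack the finite model property. The upper bound rests on deciding whether a knowledge base has a model in which given concepts are finite. Over the same three systems, we also show that finite satisfiability is ExpTime-complete for SHOI and for SHOQ with numbers in unary. Finally, we consider compact constraint systems represented in a homogeneous Ramsey structure with a finite signature and a decidable age. Over all of these, finite satisfiability and finite-domain circumscription are decidable for SROI and SROQ.

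**Keywords:** *Description Logic, Constraint Networks, Circumscription, Finite Models, Ramsey Classes*

# 1 Introduction

An ontology language must balance what it can express against what can be computed from it. Two additions to description logics (DLs) test this balance. Constraint networks attach time intervals or spatial regions to objects. Circumscription minimizes selected predicates, so that faults and exceptions are assumed only where they are forced.

Bhardwaj [1] proposed adding both to SROIQ [2], using the constraint systems of Lutz and Miličić [3] and grounded circumscription [4]. Grounding makes minimization a finite search, but it changes the meaning of an ontology. Consider

$$\mathit{Delayed}(a),\qquad \mathit{Delayed}\sqsubseteq\exists \mathit{cause}.\mathit{Fault}\sqcap\forall_c\,(\mathit{cause}\ \mathit{time}),\mathit{time}.\{\text{before}\},$$

with *Fault* minimized. Ordinary circumscription concludes that there is exactly one fault. Under grounding, the fault would have to be $a$ and precede itself, so there is no model.

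Removing the grounding raises two difficulties. First, the usual decision procedures for circumscription use finite models, whereas $\top\sqsubseteq\exists_c\,g,Rg.\{<\}$ has only infinite ones. Second, an infinite minimized concept can often be made smaller by shifting its elements along an infinite sequence. We must therefore decide whether a concept can be *finite* in a possibly infinite model. Algorithms that unravel a model into a tree and appeal to compactness do not answer this question.

## 1.1 Related Work

Without circumscription, ALC is decidable over every ω-admissible constraint system [3]. Baader and Rydval [5] obtained such systems from finitely bounded homogeneous structures. For Allen's relations and RCC8, reasoning is ExpTime-complete, also in several extensions of ALC [6, 7, 8]. These results concern unrestricted models.

The closest results on finiteness concern integer values [8, 9]. For points and intervals, a set of values can be made finite by requiring it to consist of integers between two fixed bounds. For those two systems, our ExpTime bound therefore mainly extends the logic. We know of no corresponding result for RCC8, and of no earlier treatment of ungrounded circumscription with constraint networks.

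Concept circumscription is $\mathrm{NExp}^{\mathrm{NP}}$-complete for ALC, ALCIO and ALCQO, while minimizing roles leads to undecidability [10]. Lutz and Manière [11] proved decidability for two-variable logic with counting, and Tower-completeness for the guarded fragment. We adapt their separation of rare from frequent types and their use of Presburger arithmetic. Their guarded-fragment result also shows that minimization can iterate an exponential. Partially finite models have recently been studied for query entailment in the logic S [12].

We borrow three other ideas:

- The treatment of rare elements as *kings* follows [13].
- Lemmas 12 and 13 adapt the capacity argument that Bertrand et al. [14] developed for population control.
- Extreme amenability [15] was used to make search problems finite in [16, 17]. We apply it to proofs that no finite model exists.

## 1.2 Contribution of the Work

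Our main result is the following classification (Corollary 11). It assumes functional concrete roles, path normal form over simple roles, and circumscription of concept names only.

| Logic, over the point algebra, Allen or RCC8 | Circumscribed reasoning |
|---|---|
| from ALC to SROI | Tower-complete |
| from ALC to SROQ | Tower-complete |
| from ALCIF to SROIQ | undecidable |

The upper bound allows priorities and fixed concept names, and the lower bounds use neither. Each ingredient of the last row is decidable alone: ALCIF with concept circumscription is covered by [11], and the constraint systems have decidable satisfiability problems.

We also give procedures for finite and partially finite satisfiability (Theorems 5–7). The procedure for Ramsey systems, and the circumscription result derived from it, concern finite domains only.

## 1.3 Organization of the Report

Chapter 2 defines the logics and gives the algorithms for finite and partially finite models. Chapter 3 treats circumscription. Appendix A proves termination, soundness and completeness. Appendix B proves the lower bounds.

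# 2 Constraint Networks and Finite Models

## 2.1 Constraint Systems

Let $Rel$ be a finite set of binary relation symbols. A **network** is a set of constraints $(v\ r\ v')$ with $r\in Rel$. It is **complete** if it has exactly one constraint for each ordered pair of its variables.

A **constraint system** is a pair $\mathcal C=\langle Rel,\mathfrak M\rangle$, where $\mathfrak M$ is a set of complete networks. A network is **satisfiable** if its variables can be mapped into a member of $\mathfrak M$ so that all constraints are preserved.

All systems in this report are assumed **compact**: a countable network is satisfiable if its finite subsets are. This is part of ω-admissibility. It holds for the point algebra $(\mathbb Q,<,=,>)$, for Allen's relations, and for RCC8 in the plane [3, 5].

A **representation** of $\mathcal C$ consists of a countable ω-categorical structure $\mathfrak D$ and quantifier-free formulas $\varphi_r(\bar x,\bar y)$ on $m$-tuples, one for each $r\in Rel$. We require that a finite network be satisfiable iff it has a solution in $\mathfrak D^m$, with $r$ read as $\varphi_r$. By compactness and ω-categoricity, the same then holds for countable networks.

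Let $\mathbb B$ be the countable atomless Boolean algebra. A *literal* is a variable or its complement. We call $\mathcal C$:

- **Boolean** if it has a representation in $\mathbb B$.
- **Bijunctive** if, in addition, each $\varphi_r$ is a conjunction of inclusions between literals and conditions $t\ne0$ on Boolean terms $t$.
- **Ramsey** if it has a representation in a linearly ordered homogeneous structure with a finite relational signature, whose finite substructures form a decidable Ramsey class.
- **Ordered** if $Rel$ contains $=$ and $<$, every member of $\mathfrak M$ interprets $=$ as identity and $<$ transitively, and every finite $<$-chain is satisfiable.

The point algebra and Allen's relations are Ramsey, as are the systems given by the generic $K_n$-free graphs [18]. The hypothesis is not automatic for finitely bounded homogeneous structures [19].

**Lemma 1.** *The point algebra, Allen's relations and RCC8 are bijunctive and ordered.*

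*Proof.* For points, represent $x<y$ by $x\le y$ together with $y\wedge\neg x\ne0$. A finite rational solution can be placed on a chain of $\mathbb B$. Conversely, given a finite solution in $\mathbb B$, replace each value by the number of atoms below it in the subalgebra generated by the solution. For intervals, apply this to the endpoints.

A finite RCC8 network is satisfiable in the plane iff it is satisfiable in a disjoint union of *forks* [20]. A fork has two open points and one point in the closure of both. A regular closed set in such a space is determined by a pair $x=(x_1,x_2)$, where $x_i$ is the set of forks whose $i$th open point it contains. It is nonempty iff $x_1\vee x_2\ne0$. Moreover:

- $x$ meets $y$ iff $(x_1\vee x_2)\wedge(y_1\vee y_2)\ne0$;
- their interiors meet iff $(x_1\wedge y_1)\vee(x_2\wedge y_2)\ne0$;
- $x\subseteq y$ iff $x_1\le y_1$ and $x_2\le y_2$;
- $x$ lies in the interior of $y$ iff $x_i\le y_j$ for all $i,j$.

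Each RCC8 relation is a conjunction of such conditions and their negations, all of which have the required form.

For the order, take $<$, *before* and *non-tangential proper part*, respectively. ∎

## 2.2 The Logics

### 2.2.1 Syntax

We use the syntax of SROIQ [2], with a regular R-Box and the universal role $u$. SROI omits number restrictions and functionality assertions. SROQ omits inverse roles, and with them symmetry and asymmetry assertions.

A **feature** $g$ is a functional concrete role. A **path** is $g$ or $Sg$, where $S$ is a simple role. For a DL $\mathcal L$, the logic $\mathcal L(\mathcal C)$ adds the concepts

$$\exists_c\,U_1,U_2.\rho\qquad\text{and}\qquad\forall_c\,U_1,U_2.\rho,$$

where $\rho\subseteq Rel$ and at least one of the paths $U_1,U_2$ is a feature. This is the path normal form of [1, 3]. We do not include the non-functional concrete roles or the constraint individuals of [1].

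### 2.2.2 Semantics

An interpretation $\mathcal I$ is a DL interpretation together with a network $M\in\mathfrak M$ and, for each feature, a partial function from $\Delta^{\mathcal I}$ to the variables of $M$. The values of $Sg$ at $d$ are the $g$-values of the $S$-successors of $d$.

An element satisfies $\exists_c\,U_1,U_2.\rho$ if some pair consisting of a $U_1$-value and a $U_2$-value is related in $M$ by a member of $\rho$. It satisfies $\forall_c\,U_1,U_2.\rho$ if every such pair is. Since $M$ is complete, negation exchanges the two quantifiers and complements $\rho$.

### 2.2.3 Knowledge Base Transformation

Let $\mathcal K$ be a knowledge base (KB) in SROI($\mathcal C$) or SROQ($\mathcal C$). We express the A-Box with nominals and give names to subconcepts. We then remove complex role inclusions by propagating universal restrictions along the role automata, as in [21]. The resulting axioms have four forms, where $A,B$ are concept names:

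- **(N1)** inclusions between Boolean combinations of concept names, nominals and concepts $\exists S.\mathit{Self}$;
- **(N2)** $A\sqsubseteq\forall R.B$, $\ A\sqsubseteq\forall_c\,U_1,U_2.\rho$, $\ R\sqsubseteq R'$ and $\mathit{Dis}(S,S')$;
- **(N3)** $A\sqsubseteq{\ge}n\,R.B$, $\ A\sqsubseteq\exists_c\,U_1,U_2.\rho$ and, in SROQ only, $A\sqsubseteq{\le}n\,S.B$;
- **(N4)** $A\sqsubseteq\exists u.B$ and $A\sqsubseteq\forall u.B$.

The transformation is at most exponential, and is polynomial for SHOI and SHOQ. Every model of the original KB expands to a model of the new one. Every model of the new KB becomes a model of the original when its non-simple roles are closed under the role inclusions [21]. This closure does not affect paths, whose roles are simple.

Both directions preserve the domain, the individuals and the original concept names. We therefore assume that $\mathcal K$ has this form, and that it mentions at least one feature.

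Let $\ell$ be one more than the sum of the numbers in the at-least axioms and the number of $\exists_c$-axioms.

### 2.2.4 An Augmented Tableau

**Types and links.** The **type** of an element records its concept names, nominals and role loops, its defined features, and the relations between their values.

The **link** from $d$ to $e\ne d$ records both types, the roles that hold from $d$ to $e$, and the relations between the values of $d$ and those of $e$. Inverse roles are recorded only in SROI. There, a link determines its *converse*, the link from $e$ to $d$.

A formal type is **legal** if the one-element structure it describes satisfies (N1) and (N2). A formal link is legal if its types are legal and the two-element structure it describes satisfies (N2). By path normal form, an interpretation satisfies (N1) and (N2) iff all its types and links are legal. A link between legal types that has no role edges is always legal.

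**Frames.** A **frame** is a tuple $\Phi=(\Theta,t_1,\dots,t_n,F)$. Here $\Theta$ is a nonempty set of legal types and $t_1,\dots,t_n\in\Theta$, with repetitions allowed. Put $\Theta'=\Theta\setminus\{t_1,\dots,t_n\}$. We require that:

- (N4) holds when exactly the types in $\Theta$ are realized;
- each nominal occurs in $t_i$ for exactly one $i$, and in no type of $\Theta'$;
- $F\subseteq\Theta'$.

A model **fits** $\Phi$ if it realizes exactly the types in $\Theta$, realizes each type in $F$ finitely often, and has exactly $n$ elements with types outside $\Theta'$. These elements are the **kings**, and their types must be $t_1,\dots,t_n$.

**Profiles.** A **profile** describes one element. It consists of:

1. a label, which is either "king $i$" or "non-king";
2. a type $t$, equal to $t_i$ for king $i$ and in $\Theta'$ otherwise;
3. a legal link from $t$ to each king other than the element itself;
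4. a list of at most $\ell$ further legal links from $t$ to types in $\Theta'$, called its **demands**.

An element with these links to pairwise distinct other elements, and no further edges apart from its loops, must satisfy (N3).

A **root state** is a list $(p_1,\dots,p_n)$ of profiles for the kings. In SROI, the two links between any two kings must be converses. Its demands are the kings $1,\dots,n$ and the types in $\Theta'$. Let $Q$ be the set of all profiles and root states.

**Configurations.** A **configuration** is a triple $(q,\bar x,\bar z)$ with $q\in Q$. The tuple $\bar x$ holds a value in $\mathfrak D^m$ for each feature, and $\bar z=\bar z_1\cdots\bar z_n$ holds such a tuple for each king.

If $q$ is a profile, the values must satisfy the constraints in its type and in its links to kings. For king $i$ we also require $\bar x=\bar z_i$. If $q$ is a root state, the values are arbitrary. An **$F$-configuration** is one whose profile has its type in $F$.

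A **witness** for a demand of $(q,\bar x,\bar z)$ is a configuration $(q',\bar x',\bar z)$, with the same $\bar z$, such that the following holds.

- For the root demand "king $i$", we have $q'=p_i$.
- For a root demand $t\in\Theta'$, the state $q'$ is a profile of type $t$.
- For a demanded link $\kappa$, the state $q'$ is a profile with the end type of $\kappa$, and $(\bar x,\bar x')$ satisfies the constraints of $\kappa$. In SROI, if $q$ is king $i$, the link from $q'$ to king $i$ must also be the converse of $\kappa$.

A set of configurations is **closed** if it contains a witness for every demand of every member. A **tableau** is a closed set containing a root configuration.

**Proposition 2.** *A model fitting $\Phi$ exists iff there is a tableau with finitely many $F$-configurations. A tableau with $s$ of them gives a countable fitting model with at most $3\ell s$ elements of types in $F$.*

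From now on we write a configuration as $(q,\bar x)$ with $\bar x\in\mathfrak D^k$. For fixed states and a fixed demand, being a witness is either impossible or is a conjunction of equalities and instances of the $\varphi_r$. Both $|Q|$ and $k$ are elementary in $|\mathcal K|+n$.

## 2.3 Tableau Algorithms

### 2.3.1 Boolean Systems

For $\bar x\in\mathbb B^k$ and $\varepsilon\in\{0,1\}^k$, the **cell** $\bar x^\varepsilon$ is the meet of the $x_i$ with $\varepsilon_i=1$ and the $\neg x_i$ with $\varepsilon_i=0$. The truth of a quantifier-free formula depends only on which cells are nonzero.

The entries of finitely many $F$-configurations generate a finite subalgebra. We regard its atoms as tokens. Other configurations may cut these atoms, so the location of a token must record all the cells that it meets.

A **place** is a nonempty subset of $\{0,1\}^k$. A **route** is a nonempty subset of $\{0,1\}^k\times\{0,1\}^k$. Its two projections are its *source* and *target*. A **position** is a pair $(q,P)$, where $q\in Q$ and $P$ is a nonempty set of places. If $q$ has a type in $F$, all these places must be singletons.

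Two players, Spoiler and Builder, play rounds. At $(q,P)$, Spoiler chooses a demand of $q$. Builder answers with a state $q'$ and a set $\Gamma$ of routes such that:

1. the sources of the routes in $\Gamma$ are exactly the places in $P$;
2. their targets form a set $P'$ for which $(q',P')$ is a position;
3. if the nonzero cells of $(\bar x,\bar x')$ are those in $\bigcup\Gamma$, then $(q',\bar x')$ witnesses the chosen demand of $(q,\bar x)$.

Play continues from $(q',P')$. Builder loses if she cannot answer, and wins otherwise.

In the **game with $\nu$ tokens**, Builder first chooses a root position and distributes the tokens, at least one on each of its places. In each round she must also move every token along a route of $\Gamma$, using every route at least once.

**Proposition 3.** *Let $\mathcal C$ be Boolean.*

1. *A tableau with finitely many $F$-configurations exists iff Builder wins with some finite number of tokens.*
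2. *A win with $\nu$ tokens gives a tableau with at most $|Q|\,2^{k\nu}$ $F$-configurations.*
3. *If Builder wins with finitely many tokens, she wins with a number that is elementary in $|\mathcal K|+n$.*

The algorithm solves the finite safety game for each number of tokens up to this bound. Trying all frames whose kings are the named individuals gives the following.

**Theorem 5.** *Let $\mathcal C$ be Boolean. It is decidable in elementary time whether a KB in SROI($\mathcal C$) or SROQ($\mathcal C$) has a model in which given concepts are finite.*

Section A.4 refines the game to prove a tight bound for finite models.

**Theorem 6.** *Let $\mathcal C$ be bijunctive. Finite satisfiability is ExpTime-complete for SHOI($\mathcal C$), and for SHOQ($\mathcal C$) with numbers in unary.*

### 2.3.2 Ramsey Systems

A **refutation** is a triple $(Y,\gamma,\lhd)$, invariant under $\mathrm{Aut}(\mathfrak D)$, such that:

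- $Y$ is a set of configurations containing every root configuration;
- $\gamma$ chooses a demand for each $c\in Y$;
- $\lhd$ is a strict linear order on $Y$;
- every witness $c'$ for the demand $\gamma(c)$ of $c$ satisfies $c'\in Y$ and $c'\lhd c$.

**Proposition 4.** *Let $\mathcal C$ be Ramsey. A finite tableau exists iff there is no refutation.*

By homogeneity, the orbits of tuples are their isomorphism types, which can be listed effectively. An invariant triple is thus a finite table on the orbits of configurations and of pairs of configurations. The conditions involve at most three configurations at a time, so the algorithm can test every table.

Suppose $F=\Theta'$, and take a tableau with finitely many $F$-configurations. These configurations, one root and its kings form a finite tableau. Propositions 2 and 4 therefore give the following.

**Theorem 7.** *Let $\mathcal C$ be Ramsey. Finite satisfiability is decidable for SROI($\mathcal C$) and SROQ($\mathcal C$).*

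## 2.4 Issues with Extensions

Our model construction lets many elements share one witness. With both inverse roles and number restrictions, the witness can forbid this sharing. The resulting difficulty cannot be overcome, as Section B.2 shows.

**Theorem 8.** *If $\mathcal C$ is ordered, finite satisfiability is undecidable for ALCOIF($\mathcal C$).*

The other restrictions keep configurations finite in length and constraints local. Features give each element a bounded number of values. Path normal form over simple roles makes each constraint involve at most two elements.

# 3 Circumscription without Grounding

## 3.1 A Decision Procedure

A **circumscription pattern** specifies disjoint sets of minimized and fixed concept names, and a strict partial order $\prec$ of priorities on the minimized names. All other concept names vary, as do the roles, the features and the network.

Following [10], $\mathcal J$ is **preferred** to $\mathcal I$ if:

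1. they agree on the domain, the individuals and the fixed names;
2. for each minimized $A$ with $A^{\mathcal J}\not\subseteq A^{\mathcal I}$, some $B\prec A$ has $B^{\mathcal J}\subsetneq B^{\mathcal I}$;
3. some minimized $A$ has $A^{\mathcal J}\subsetneq A^{\mathcal I}$ and $B^{\mathcal J}=B^{\mathcal I}$ for all $B\prec A$.

A model is **minimal** if no model is preferred to it. **Circumscribed satisfiability** asks whether a given concept is nonempty in some minimal model. Its *finite-domain* version asks for a finite minimal model.

Tower is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Completeness refers to elementary reductions [22].

**Theorem 9.** *Consider SROI($\mathcal C$) and SROQ($\mathcal C$). If $\mathcal C$ is Boolean, circumscribed satisfiability and its finite-domain version are in Tower. If $\mathcal C$ is Ramsey, the finite-domain version is decidable.*

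The next two subsections prove this. We name the query concept by a fresh varying concept name before transforming the KB. All names introduced by the transformation also vary, so minimality is preserved.

### 3.1.1 Counting Types

**Cloning.** Let $d$ be an element of a model that belongs to no nominal. Add an element $d'$ with the type and values of $d$. Give $d'$ the link of $d$ to each old element $e\ne d$, and put no edges between $d$ and $d'$.

All links are legal, and $d'$ satisfies (N3). In SROQ, old elements gain no successors. In SROI, additional neighbours cannot violate (N3). The result is therefore a model. Any number of clones can be added at once in this way.

**The spectrum.** Let $\tau$ be the number of legal types. The *vector* of a model counts the elements of each type, with $\infty$ for every infinite cardinal. Let $\mathrm{Spec}\subseteq(\mathbb N\cup\{\infty\})^\tau$ be the set of vectors of models.

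Given $v$, form a frame whose set $\Theta$ is the support of $v$. Take $v(t)$ kings of type $t$ for each finite entry, and put $F=\emptyset$. By cloning, $v\in\mathrm{Spec}$ iff this is a frame and some model fits it. Membership in Spec is therefore decidable.

Proposition 2 makes the fitting model countable. Hence cloning realizes *every* assignment of cardinals to types whose vector lies in Spec.

By Propositions 2 and 3, there is an increasing function $b$, elementary in $|\mathcal K|+n$ and with $b(n)>n$, that has the following property. If a frame with at most $n$ kings has a fitting model, it has a countable one with at most $b(n)$ elements of types in $F$. Define

$$n_0=1,\qquad n_{i+1}=b(\tau n_i),\qquad H=n_{\tau+1}.$$

**Claim.** *Let $v\in\mathrm{Spec}$. If $v'$ arises from $v$ by replacing finite entries $\ge H$ with other finite entries $\ge H$, then $v'\in\mathrm{Spec}$.*

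*Proof.* One of the $\tau+1$ intervals $(n_i,n_{i+1}]$ contains no entry of $v$. In a model with vector $v$, make kings of the elements whose types occur at most $n_i$ times. There are at most $\tau n_i$ kings, and they include the named individuals. Let $F$ consist of the other finitely realized types.

We obtain a countable fitting model in which each type in $F$ occurs at most $n_{i+1}$ times. Its vector has the same support as $v'$, is at most $v'$, and agrees with $v'$ on the types of kings. Cloning raises it to $v'$. ∎

We can now compute Spec by testing the vectors with entries in $\{0,\dots,H,\infty\}$. The result is a Boolean combination of the conditions $v(t)=j$ for $j<H$, $\ H\le v(t)<\infty$, and $v(t)=\infty$.

### 3.1.2 Finding a Minimal Model

Suppose $\mathcal I$ and $\mathcal J$ have the same domain. Whether $\mathcal J$ is preferred to $\mathcal I$ depends only on the set of pairs

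$$(\text{type of }d\text{ in }\mathcal I,\ \text{type of }d\text{ in }\mathcal J).$$

Call such a set *improving* if it makes $\mathcal J$ preferred.

A model $\mathcal I$ with vector $v$ is non-minimal iff there is a matrix $z\in(\mathbb N\cup\{\infty\})^{\tau\times\tau}$ whose row sums are $v$, whose column sums form a vector in Spec, and whose support is improving.

Indeed, a preferred model yields $z$ by counting. Conversely, given $z$, divide the elements of each type according to its row, and give them the new types indicated by the columns. Some model has exactly the resulting cardinalities. Transport it to $\Delta^{\mathcal I}$ along a bijection respecting the new types. It is then preferred to $\mathcal I$.

Circumscribed satisfiability thus says that some $v\in\mathrm{Spec}$ is positive on a type containing the query name and admits no such $z$. Code each variable by a natural number and a flag for $\infty$. The statement becomes a sentence of Presburger arithmetic, of size elementary in $H$ and $|\mathcal K|$.

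Presburger arithmetic is elementary [23], and $H$ is bounded by a tower of elementary height. This gives the Tower bound. For finite domains, we also require $v$ to be finite.

For a Ramsey system, apply the same argument to finite models only. Every frame used then has $F=\Theta'$, so Proposition 4 decides whether it has a fitting model. When it does, exhaustive search finds a finite tableau. There are finitely many frames with at most $n$ kings, so a suitable $b$ is computable. This proves Theorem 9. ∎

### 3.1.3 Other Inference Problems

The subsumption $C\sqsubseteq D$ holds in all minimal models iff $C\sqcap\neg D$ is empty in all of them. The assertion $C(a)$ holds in all minimal models iff $\{a\}\sqcap\neg C$ is. Theorem 9 therefore covers subsumption and instance checking. The reductions of Appendix B also apply to all three problems.

**Theorem 10.** *Let $\mathcal C$ be ordered. Circumscribed satisfiability is Tower-hard for ALC($\mathcal C$) and undecidable for ALCIF($\mathcal C$). Both statements hold without priorities or fixed names, and also over finite domains.*

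Together with Lemma 1, Theorems 9 and 10 give the classification.

**Corollary 11.** *Let $\mathcal C$ be the point algebra, Allen's relations or RCC8. Under concept circumscription, satisfiability, subsumption and instance checking in $\mathcal L(\mathcal C)$ are Tower-complete if $\mathcal L$ lies between ALC and SROI, or between ALC and SROQ. They are undecidable if $\mathcal L$ lies between ALCIF and SROIQ.*

## 3.2 Conclusion and Future Work

For the three standard constraint systems and the syntax considered here, concept circumscription is decidable without grounding exactly when inverse roles and counting are not combined. Its cost is non-elementary already in ALC.

We have not settled circumscription over arbitrary domains for all Ramsey systems. By Section 3.1, it would suffice to extend Proposition 4 to partially finite tableaux, with a computable bound. Non-functional concrete roles, and finite satisfiability in SHIQ($\mathcal C$), also remain outside our results.

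# Appendix A: Analysis of the Tableau Algorithms

## A.1 Termination

We prove Proposition 3(3), following the method of [14].

**Lemma 12.** *Consider a game with $N$ positions. Builder loses if she cannot move, or if the play is accepted by a given nondeterministic Büchi automaton with $a$ states and accepting transitions. If she wins, she has a winning strategy under which no run on a finite play takes more than $Na\,2^{O(a\log a)}$ accepting transitions.*

*Proof.* The automaton has a deterministic parity equivalent with $\mu=2^{O(a\log a)}$ states and $O(a)$ priorities [24]. Parity games are positionally determined [25], so Builder has a winning strategy with $\mu$ memory states.

Suppose a run takes more than $N\mu a$ accepting transitions. Two of them begin with the same position, memory state and automaton state. Spoiler can repeat the segment between them forever and win, a contradiction. ∎

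Consider a play with place sets $P_0,P_1,\dots$ and route sets $\Gamma_0,\Gamma_1,\dots$. A **basin** is a sequence of sets $V_i\subseteq P_i$ such that every route of $\Gamma_i$ with target in $V_{i+1}$ has its source in $V_i$. The basin **leaks** at $i$ if some route of $\Gamma_i$ starts in $V_i$ and ends outside $V_{i+1}$.

The **trace** of a place $p\in P_j$ is a particular finite basin. It has $V_j=\{p\}$, and for $i<j$ the set $V_i$ consists exactly of the sources of the routes of $\Gamma_i$ into $V_{i+1}$. All these sets are nonempty.

Let $\delta$ be the total number of routes. It also bounds the number of places.

**Lemma 13.** *Suppose that, without tokens, Builder has a strategy that always answers and under which every trace leaks at most $\beta$ times. Then she wins with $\delta(2\delta)^\beta$ tokens on each initial place.*

*Proof.* She follows the strategy and divides the tokens on each place as evenly as possible among its routes. We show by induction on $j$ that every $p\in P_j$ holds at least $\delta$ tokens. This ensures that every route is used.

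Consider the trace of $p$. In a round without a leak, all tokens in $V_i$ move into $V_{i+1}$. In any round, a place holding $s\ge\delta$ tokens sends at least $\lfloor s/\delta\rfloor\ge s/(2\delta)$ along each of its routes. Every place of $V_i$ has a route into $V_{i+1}$, so a leak reduces the number of tokens by a factor of at most $2\delta$. Since $V_0$ is nonempty, at least $\delta$ tokens reach $p$. ∎

Now suppose Builder wins with finitely many tokens. The number of tokens in a basin never increases, and it drops at every leak. She therefore wins the game without tokens under the additional condition that no basin leaks infinitely often.

Violations of this condition are recognized by a Büchi automaton with at most $2^\delta$ states. It guesses the basin, and its accepting transitions are the leaks. Lemma 12 gives a strategy with an elementary bound $\beta$ on the leaks of all finite basins. By Lemma 13, at most $\delta^2(2\delta)^\beta$ tokens suffice. ∎

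## A.2 Soundness

**From a tableau to a model (Proposition 2).** Fix a root configuration, and a witness $w_j(c)$ for the $j$th demand of each configuration $c$. Keep only the configurations reachable from the root. They all have the same $\bar z$.

The domain consists of the $n$ king configurations and all triples $(c,a,j)$, where $c$ is a non-king configuration, $a\in\mathbb Z/3\mathbb Z$ and $1\le j\le\ell$. Each element receives the type of its profile and the prescribed links to kings. The $j$th demanded link of $(c,a,j')$ leads to $(w_j(c),a+1,j)$. That of a king $c$ leads to $(w_j(c),0,j)$. There are no other edges.

The links prescribed by one element lead to pairwise distinct other elements. In SROQ, they and its loops are exactly its outgoing edges.

In SROI, we must check that prescriptions do not conflict. Two non-kings never prescribe links to each other, because of the coordinate modulo 3. If two elements do so, one is a king, and the definitions of root state and witness make the links converses. Additional incoming links cannot violate (N3).

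Introduce a variable for each element and each feature defined in its type. The constraints in the types and prescribed links form a countable network. The tuples in the configurations solve it in $\mathfrak D^m$, so it maps into some $M\in\mathfrak M$. Use this map to interpret the features.

All types and links are now legal, and the profiles guarantee (N3). The root demands ensure that exactly $\Theta$ is realized, so (N4) holds. Each nominal contains exactly one king. At most $3\ell s$ elements have types in $F$. ∎

**From tokens to a tableau (Proposition 3).** Suppose Builder wins with $\nu$ tokens. Partition the unit of $\mathbb B$ into nonzero elements $s_1,\dots,s_\nu$. A tuple $\bar x$ puts token $i$ on the place

$$\{\varepsilon:\bar x^\varepsilon\wedge s_i\ne0\}.\tag{1}$$

Take all configurations whose state and placement form a position from which Builder wins. Since $\mathbb B$ is atomless, every placement arises from some tuple. The set therefore contains a root configuration.

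Consider a demand of a member $(q,\bar x)$. Let Builder's winning answer be $(q',\Gamma)$, with token $i$ taking route $\gamma_i$. Split each nonzero $\bar x^\varepsilon\wedge s_i$ into nonzero pieces, one for each $\varepsilon'$ with $(\varepsilon,\varepsilon')\in\gamma_i$. Let $x'_j$ be the join of the pieces with $\varepsilon'_j=1$.

The nonzero cells of $(\bar x,\bar x')$ are those in $\bigcup\Gamma$, and $\bar x'$ induces Builder's new placement. So $(q',\bar x')$ is a witness in our set, and the set is closed.

In an $F$-configuration all places are singletons. Each of its entries is therefore a join of some of the $s_i$. There are at most $|Q|\,2^{k\nu}$ such configurations. ∎

**From the absence of a refutation to a finite tableau (Proposition 4).** We prove the contrapositive. Let $W$ be the union of all finite closed sets, and let $Y$ consist of the remaining configurations. Both sets are invariant. If there is no finite tableau, $Y$ contains every root configuration.

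Let $Z\subseteq Y$ be finite and nonempty. Some $c\in Z$ has a demand with no witness in $Z\cup W$. Otherwise $Z$, together with finitely many finite closed sets, would be a finite closed set meeting $Y$.

Let $\gamma(c)$ be this demand, remove $c$, and repeat. Order $Z$ by time of removal. Then:

$$\text{for }c\in Z,\text{ no witness for }\gamma(c)\text{ lies in }W,\text{ and those in }Z\text{ precede }c.\tag{2}$$

The pairs consisting of a choice of demands on $Y$ and a linear order on $Y$ form a compact Hausdorff space in the product topology. For each finite $Z$, condition (2) defines a nonempty closed subset. These subsets shrink as $Z$ grows, so their intersection is nonempty and compact. The group $\mathrm{Aut}(\mathfrak D)$ acts continuously on it.

Kechris, Pestov and Todorcevic [15] proved the following. If the finite substructures of a countable, linearly ordered, homogeneous relational structure form a Ramsey class, then every continuous action of its automorphism group on a nonempty compact Hausdorff space has a fixed point.

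A fixed point $(\gamma,\lhd)$ in our intersection makes $(Y,\gamma,\lhd)$ a refutation. ∎

## A.3 Completeness

**From a model to a tableau (Proposition 2).** Let $\mathcal I$ fit $\Phi$. For each $d$, choose at most $\ell$ non-kings other than $d$ that, together with $d$ and the kings, witness its at-least and $\exists_c$-restrictions. The actual links to the kings and the chosen elements form a profile. At-most restrictions survive because we only omit successors.

Start with the kings and one element of each realized type, and close under the chosen elements. This gives a countable set. The network on its feature values is satisfiable, so it has a solution in $\mathfrak D^m$. Use a fixed dummy value for undefined features.

Each element of the set now gives a configuration. Together with the root formed from the profiles and values of the kings, these form a tableau. It has finitely many $F$-configurations. ∎

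**From a tableau to tokens (Proposition 3).** Let $s_1,\dots,s_\nu$ be the atoms of the finite subalgebra generated by the entries of the $F$-configurations. Builder follows the tableau and places the tokens by (1). On passing from $\bar x$ to a witness $\bar x'$, she sends token $i$ along

$$\{(\varepsilon,\varepsilon'):\bar x^\varepsilon\wedge(\bar x')^{\varepsilon'}\wedge s_i\ne0\}.$$

She lets $\Gamma$ be the set of routes taken. Its union lists exactly the nonzero cells of $(\bar x,\bar x')$. In an $F$-configuration, each $s_i$ lies within a single cell. All her moves are therefore legal. ∎

**A finite tableau excludes a refutation (Proposition 4).** Suppose both exist. The tableau meets $Y$ in its root. Take its $\lhd$-least member $c$ in $Y$. The tableau contains a witness for $\gamma(c)$, which is a smaller member of $Y$. This is a contradiction. ∎

## A.4 Complexity of Finite Satisfiability

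We prove Theorem 6. Hardness is inherited from ALC with TBoxes, which has the finite model property.

For the upper bound, assume that the KB names at least one individual. Try all identifications of the named individuals and all choices of their types, and make them the kings. Let $\Theta'=F$ contain every legal type without a nominal. Since there is no universal role, we drop the root demands for types. The proofs above then characterize finite models that realize a *subset* of $\Theta$. Now $|Q|$ is exponential and $k$ is polynomial.

A **clause set** will mean a satisfiable set of clauses with at most two literals that contains all its consequences of this form. We use a standard property of 2-CNF: a set of literals that falsifies no member of a clause set extends to a satisfying assignment.

**The restricted game.** Positions consist of a state and a clause set on $k$ variables. Builder answers with a state and a clause set on $2k$ variables whose restriction to the first $k$ is the current set. Its restriction to the last $k$ is the next set.

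Places and routes are the singletons of satisfying assignments. The extension property ensures that sources and targets match. We keep condition 3 of Section 2.3.1. This game can be constructed in exponential time.

A **thread** is a sequence of literals $\lambda_i,\lambda_{i+1},\dots$ at consecutive times, such that $\lambda_{j+1}\to\lambda_j$ belongs to the clause set of round $j$. A step is *strict* if the converse implication does not. Builder must also ensure that no thread has infinitely many strict steps.

A Büchi automaton with $2k+1$ states recognizes violations. Determinization gives a parity game of exponential size with polynomially many priorities, which is solvable in exponential time. It remains to show that Builder wins from some root position iff a finite tableau exists.

**From a finite tableau to a win.** Builder follows the tableau and plays all two-literal clauses valid for $(\bar x,\bar x')$. Their satisfying assignments include every nonzero cell, and satisfy the same inclusions between literals. Since $\mathcal C$ is bijunctive, condition 3 holds. A thread is a decreasing sequence in a finite subset of $\mathbb B$, so it has finitely many strict steps.

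**From a win to a finite tableau.** Lemma 12 gives a strategy under which every thread has at most some fixed number $\eta$ of strict steps. By Lemma 13, it suffices to bound the leaks of the trace $V_0,\dots,V_j$ of a place $p$.

Let $\Lambda_j$ consist of the literals true in $p$. For $i<j$, let $\Lambda_i$ consist of the literals at time $i$ that are implied by a member of $\Lambda_{i+1}$. By backward induction and the extension property, $V_i$ is the set of places satisfying $\Lambda_i$. So if there is a leak at $i$, some member of $\Lambda_{i+1}$ is implied by no member of $\Lambda_i$.

The *height* of a literal is the largest number of strict steps in a thread ending at it. Equivalent literals at the same time have the same height. Give an equivalence class of height $h$ the weight $(2k+1)^h$. Call a class of $\Lambda_i$ *strongest* if no other class of $\Lambda_i$ implies it. Let $\pi_i$ be the total weight of the strongest classes of $\Lambda_i$.

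Assign each strongest class of $\Lambda_i$ to a strongest class $K$ of $\Lambda_{i+1}$ that implies it. There are two cases for $K$.

- If $K$ is equivalent to a member of $\Lambda_i$, at most one class is assigned to it, and that class has no greater height.
- Otherwise at most $2k$ classes are assigned to it, all of smaller height. Their total weight is less than that of $K$.

Thus $\pi_{i+1}\ge\pi_i$. At a leak the second case occurs, so the inequality is strict. There are therefore at most $2k(2k+1)^\eta$ leaks. ∎

# Appendix B: Lower Bounds

Let $\mathcal C$ be ordered. Write $[f\ r\ g]$ for $\exists_c\,f,g.\{r\}$, and make every feature total by $\top\sqsubseteq[g=g]$. We pass values to a successor with the abbreviation

$$\exists R.C\langle g_1\leftarrow f_1,\dots,g_s\leftarrow f_s\rangle\ :=\ \exists R.C\sqcap\forall_c\,Rg_1,f_1.\{=\}\sqcap\dots\sqcap\forall_c\,Rg_s,f_s.\{=\}.$$

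Where the role is omitted, each displayed occurrence has its own fresh role name.

In both KBs below, an element is *blank* if it has no concept names, no edges and arbitrary feature values. Blank elements satisfy all T-Box axioms.

## B.1 Tower-Hardness

Put $N_0=1$ and $N_{i+1}=2^{N_i}$ for $i<h$. Put $N_{h+1}=(N_h+1)^2$.

Given a tile system and $h$ in unary, it is Tower-hard to decide whether the square of side $N_h+1$ can be tiled with a given corner tile. This follows from the usual encoding of Turing machine computations. We reduce from this problem.

The idea is that a chain with $N$ steps can control $N$ rounds of bisection, which produce a chain with $2^N$ steps. Minimization excludes shortcuts in each chain.

**The knowledge base.** The concept names $\mathit{Root}$, $T_0,\dots,T_{h-1}$ and $A_0,\dots,A_{h+1}$ are declared pairwise disjoint. We call them *kinds*. Write $L_i$ for $A_i\sqcap\neg D$. Every angle bracket in this section also contains $hi\leftarrow hi$. Define

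$$\begin{aligned}
S_0&=\exists L_0\langle l\leftarrow lo,\ r\leftarrow hi\rangle,\\
S_{i+1}&=\exists T_i\langle l\leftarrow lo,\ r\leftarrow hi,\ p\leftarrow lo\rangle\qquad(i<h),\\
S_{h+1}&=\exists R_0.L_{h+1}\langle x\leftarrow lo,\ y\leftarrow lo\rangle,\\
E_i&=[lo<hi]\sqcap S_0\sqcap\dots\sqcap S_i.
\end{aligned}$$

The bisection axioms, for $i<h$, are

$$\begin{aligned}
T_i\sqcap[p<hi]\sqsubseteq{}&\exists L_i\langle l\leftarrow p,\ r\leftarrow p'\rangle\sqcap[l<m]\sqcap[m<r]\\
&\sqcap\exists T_i\langle l\leftarrow l,\ r\leftarrow m,\ p\leftarrow p'\rangle\\
&\sqcap\exists T_i\langle l\leftarrow m,\ r\leftarrow r,\ p\leftarrow p'\rangle,\\
T_i\sqcap[p=hi]\sqsubseteq{}&\exists L_{i+1}\langle l\leftarrow l,\ r\leftarrow r\rangle.
\end{aligned}$$

The grid axioms are

$$\begin{aligned}
L_{h+1}\sqcap[x<hi]&\sqsubseteq\exists L_h\langle l\leftarrow x,\ r\leftarrow x'\rangle\sqcap\exists R_x.L_{h+1}\langle x\leftarrow x',\ y\leftarrow y\rangle,\\
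L_{h+1}\sqcap[y<hi]&\sqsubseteq\exists L_h\langle l\leftarrow y,\ r\leftarrow y'\rangle\sqcap\exists R_y.L_{h+1}\langle x\leftarrow x,\ y\leftarrow y'\rangle.
\end{aligned}$$

Tiles are pairwise disjoint concept names. Each tile requires all $R_x$-successors to carry a horizontally compatible tile, and all $R_y$-successors a vertically compatible one. With $X_0$ the corner tile, we add

$$G\sqsubseteq E_{h+1}\sqcap\forall R_0.X_0,\qquad
\Big(\mathit{Root}\sqcap\Big(G\sqcup\bigsqcup_{i\le h+1}\big(E_i\sqcap\exists(A_i\sqcap D)\big)\Big)\Big)(a).$$

We minimize $G,A_0,\dots,A_{h+1}$. The query concept is $G$.

**Claim.** *Suppose a model has an element $d$ in $E_i$, and $|A_j|\le N_j$ for all $j<i$. Then $|L_j|\ge N_j$ for all $j\le i$, and $|T_j|\ge2^{N_j+1}-1$ for all $j<\min(i,h)$.*

*Proof.* We show by induction on $j\le\min(i,h)$ that $L_j$ has $N_j$ elements whose pairs $(l,r)$ are the consecutive steps of a strict chain from $lo(d)$ to $hi(d)$. For $j=0$, this is given by $S_0$.

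If $j<i$, these elements exhaust $A_j$. Any requirement $\exists L_j\langle l\leftarrow p,\ r\leftarrow p'\rangle$ then makes $p'$ the successor of $p$ on the chain.

For $j<\min(i,h)$, the concept $S_{j+1}$ therefore generates a full binary tree of depth $N_j$. Its nodes have distinct pairs $(p,l)$. The intervals at its leaves form a chain with $2^{N_j}$ steps, and each occurs in $L_{j+1}$.

If $i=h+1$, the grid axioms likewise give an element of $L_{h+1}$ for every pair of points on the chain of level $h$. ∎

Let $\mathcal I_i$ consist of a root $a$ in $E_i$ and exactly the elements counted in the Claim, with the edges they require. Its values can be taken, equally spaced at each level, from one chain with $N_h$ steps. Add one element of $A_i\sqcap D$ as a successor of $a$. The result $\mathcal I_i^+$ is a model in which $G$ and the tiles are empty.

**From a tiling to a minimal model.** Put the tiling on $\mathcal I_{h+1}$ and set $G=\{a\}$. This is a model.

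A preferred model would have $|A_j|\le N_j$ for all $j$. By the Claim, $a$ could not satisfy $E_i\sqcap\exists(A_i\sqcap D)$ there, since that forces $|A_i|>N_i$. So $a$ would be in $G$, and the Claim gives $|A_j|=N_j$ for all $j$. No minimized concept would have become smaller. Our model is therefore minimal.

**From a minimal model to a tiling.** Let $\mathcal I$ be minimal with $G^{\mathcal I}\ne\emptyset$. Suppose $|A_i^{\mathcal I}|>N_i$ for some $i$, and take the least such $i$.

By the Claim, $\mathcal I$ has at least as many elements of each kind as $\mathcal I_i^+$. Copy $\mathcal I_i^+$ into $\Delta^{\mathcal I}$ along an injection that preserves kinds and the individual $a$. Make all other elements blank. The resulting model is preferred to $\mathcal I$, a contradiction.

Hence $|A_i^{\mathcal I}|=N_i$ for all $i$, and each grid point is represented by exactly one element of $L_{h+1}$. The tiles propagate from the corner and form a tiling. This proves the first half of Theorem 10. ∎

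## B.2 Undecidability

Let $(u_i,v_i)$, for $1\le i\le n$, be an instance of Post's correspondence problem with nonempty words. For the letters $\sigma$, take pairwise disjoint concept names $X_\sigma\sqsubseteq L$. For a word $w=\sigma_1\cdots\sigma_s$, let $\mathit{Read}(x,w)$ be the conjunction of the concepts

$$\exists X_{\sigma_j}\langle l\leftarrow x_{j-1},\ r\leftarrow x_j\rangle\qquad(1\le j\le s).$$

The KB contains

$$\begin{aligned}
L&\sqsubseteq[l<r]\sqcap\big(O\sqcup\exists R.L\langle r\leftarrow l\rangle\big),\\
\top&\sqsubseteq{\le}1\,R^-.\top,\\
P&\sqsubseteq\bigsqcup_i\Big(\mathit{Read}(x,u_i)\sqcap\mathit{Read}(y,v_i)\\
&\qquad\quad\sqcap\big([x_{|u_i|}=y_{|v_i|}]\sqcup\exists P\langle x_0\leftarrow x_{|u_i|},\ y_0\leftarrow y_{|v_i|}\rangle\big)\Big),\\
G&\sqsubseteq O\sqcap\exists P\langle x_0\leftarrow l,\ y_0\leftarrow l\rangle,
\end{aligned}$$

and the assertion

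$$\big(G\sqcup(\exists(O\sqcap D)\sqcap\exists(O\sqcap\neg D))\big)(a).$$

Call a model *proper* if $G$ is nonempty, $O$ is a singleton and $L$ is finite.

**A solution gives a finite proper model.** Write the solution word along a finite chain, with one element of $L$ for each letter. Let $a$ be the first of these elements, and put $G=O=\{a\}$. Add one element of $P$ for each index in the solution.

**A proper model gives a solution.** From any element of $L$, follow the required $R$-edges. The $l$-values strictly decrease and $L$ is finite, so the path reaches the element of $O$.

Since $R$ is inverse functional, of any two such paths one is a final segment of the other. Distinct elements of $L$ therefore have distinct $l$-values. In particular, an $l$-value determines both a letter, if there is one, and the following $r$-value.

Now follow the required $P$-successors from the element of $G$. The values of $x_0$ strictly increase, and each is the $l$-value of an element of $L$. So the sequence ends with a successful equality test.

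The concatenated $u$-words and $v$-words have then been read between the same two values, along the same deterministic and strictly increasing walk. They are equal.

Adding $O\equiv\{a\}$ and $G(a)$ makes every finite model proper. This proves Theorem 8.

**Circumscription.** Return to the KB without nominals, minimize $G$, $O$ and $L$, and ask whether $G$ is satisfiable.

Suppose a solution exists. Take a finite proper model, and pass to preferred models until a minimal one is reached. It has $|O|\le1$, so the assertion forces $a\in G$.

Conversely, let $\mathcal I$ be minimal with $G^{\mathcal I}\ne\emptyset$. Suppose $O$ has two elements. Keep just these two in $O$, put one of them in $D$, and empty all other concept names and roles. Add the two edges from $a$ required by the second disjunct of the assertion. This is a preferred model, a contradiction. So $G=O$ is a singleton.

Suppose next that $L$ is infinite. Choose distinct $e_0,e_1,\dots$ in $L\setminus(O\cup\{a\})$. Transport $\mathcal I$ along the injection that sends $e_j$ to $e_{j+1}$ and fixes everything else, and make $e_0$ blank. This removes $e_0$ from $L$ and leaves $G$, $O$ and $a$ unchanged, again contradicting minimality.

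Thus $\mathcal I$ is proper, and a solution exists. This completes the proof of Theorem 10. ∎
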